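# The Exact Gap between AUC and Buffered AUC under Rescaling of Scores

Claude

*Autonomous unpublished manuscript*

**Abstract** The Area Under the ROC Curve (AUC) depends only on the order of a classifier's scores. Buffered AUC (bAUC), introduced by Norton and Uryasev, also depends on their scale. We determine how much of the gap between the two metrics survives when the scale is chosen optimally. If AUC equals $1-\varepsilon$ with $0<\varepsilon\le 1/2$, the best bAUC over increasing transformations can be any number in $[1-\Phi(\varepsilon),\,1-\varepsilon]$, and no other. The function $\Phi$ is given by a delay differential equation and satisfies

$$\Phi(\varepsilon)=e\varepsilon\left(1-\frac{\pi^2+o(1)}{2\log^2(1/\varepsilon)}\right)\qquad(\varepsilon\to0).$$

For each $\varepsilon$, exactly one ROC curve is worst. We deduce the exact range of the maximal bAUC given the maximal AUC. We then consider link functions that are fixed in advance and applied to calibrated probabilities. Up to affine maps, the logit is the only link that guarantees $1-bAUC\le e(1-AUC)$, and no link guarantees a smaller constant. We also characterize the links that guarantee any constant at all.

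**Keywords** Buffered AUC · Buffered Probability of Exceedance · ROC Curve · Hinge Loss · Calibration · Delay Differential Equation

## 1 Introduction

AUC is the probability that a classifier ranks a random positive instance above a random negative one. Norton and Uryasev [12] replaced the probability of a ranking error by its Buffered Probability of Exceedance (bPOE) [11]. The resulting metric, bAUC, is a lower bound on AUC that can be maximized by convex programming. It has since been used, for example, to build integer scoring systems [13].

A feature of bAUC emphasized in [12] is its sensitivity to the magnitude of ranking errors. Magnitudes, however, depend on a scale. The same classifier can report probabilities, log odds or percentiles, and these have one AUC but generally three different values of bAUC. This raises the question studied here: *how much of the gap between AUC and bAUC belongs to the ranking, and how much belongs to the scale?*

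Our main result, Proposition 5, answers this exactly at every AUC of at least one half, with no assumption on the distributions. It gives the largest gap that can remain after rescaling, a rescaling that achieves this guarantee, and the unique ROC curve on which the guarantee is tight. Our second result, Proposition 8, concerns scales that cannot depend on the distributions. It characterizes the logit as the only optimal link for calibrated probabilities.

Maximizing bAUC amounts to minimizing the pairwise hinge risk. Uematsu and Lee [14] showed that minimizers of this risk can tie instances that should be separated, and Gao and Zhou [7] also proved that it is inconsistent for AUC. These results do not give the range of the optimal risk at a given AUC, and to our knowledge that range has not been determined before. A factor $e$ between bPOE and the probability of exceedance is known for log-concave tails (see [2]), but a ranking error need not have such a tail.

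Two ideas in our proofs come from other areas. Our rescalings are analogous to randomized strategies for online bidding, where the optimal competitive ratio is $e$ [4]. Degryse et al. [6] use the same delay equation for bidding, with parameter at least $e$. We need the range below $e$, in which the solution reaches zero. Our lower bound uses a set of pairs with equal marginals, a continuous form of the duality between hinge penalties and Eulerian subgraphs in [8]. We construct distributions on which these two bounds meet.

Section 2 reviews the metrics and defines the rescaling problem. Section 3 constructs the rescalings, and Section 4 proves that they are optimal. Section 5 treats calibrated probabilities, with the longest proof deferred to Appendix A.

## 2 The AUC and bAUC Performance Metrics

### 2.1 Defining the Metrics

Let $X^+$ and $X^-$ be independent instances from the positive and negative classes. Their distributions are arbitrary and may be empirical. A real-valued scoring function $h$ has ranking error $\xi(h)=h(X^-)-h(X^+)$. Following [10], we write

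$$\varepsilon(h)=1-AUC(h)=P(\xi(h)>0)+\tfrac12P(\xi(h)=0).$$

This corresponds to linear interpolation of the ROC curve. In [12] a tie counts as a full error. That convention can only increase $\varepsilon(h)$, so our upper bounds remain valid under it, and our extremal scores in Section 4.1 have no ties.

Let $[x]^+=\max\{x,0\}$ and $L(h)=E[1+\xi(h)]^+$. The calculation formula of [12] states that

$$b(h):=1-bAUC(h)=\inf_{a\ge0}L(ah). \tag{1}$$

We take (1) as the definition, so no integrability assumption is needed.

### 2.2 Dependence on the Scale

Suppose every positive instance scores $1$, while a negative instance scores $M>1$ with probability $\varepsilon$ and $0$ otherwise. Then AUC equals $1-\varepsilon$ for every $M$. In contrast, bAUC equals $0$ at $M=1/\varepsilon$ and tends to $1-\varepsilon$ as $M\downarrow1$. The following quantity removes this dependence.

**Definition 1.** *The rescaled buffered error of $h$ is*

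$$b^*(h)=\inf\{b(g\circ h): g\text{ strictly increasing}\}.$$

**Proposition 1.** *We have $b^*(h)=\inf L(g\circ h)$, with the infimum over bounded nondecreasing $g$. Likewise, $\inf_h b(h)$ equals the infimum of $L$ over bounded scoring functions.*

*Proof.* Suppose $L(f)<\infty$, and let $f_n$ be $f$ clipped at $\pm n$. Then $[1+\xi(f_n)]^+\le1+[1+\xi(f)]^+$, so $L(f_n)\to L(f)$ by dominated convergence. The factor $a$ in (1) can be absorbed into the function. Finally, adding $\delta\arctan$ to a nondecreasing $g$ makes it strictly increasing and changes $L(g\circ h)$ by at most $\pi\delta$. □

## 3 Scales on Which the Hinge Risk Is Affine in AUC

Suppose scores are rescaled so that the negative score $V$ is standard exponential. Then $E[1+V-u]^+\le e\,P(V>u)$ for $u\ge0$, which gives $L\le e\varepsilon$. To obtain the exact bound, we replace the exponential law by laws for which the left side is an affine function of $P(V>u)$ with slope less than $e$.

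### 3.1 A Delay Equation

For $A\in[1,e)$, let $W$ be the continuous solution of

$$W(t)=1\quad(t\le0),\qquad AW'(t)=-W(t-1)\quad(t>0). \tag{2}$$

Integrating over successive unit intervals gives

$$W(t)=1+\sum_{k\ge1}\frac{(-1)^k\left([t-k+1]^+\right)^k}{k!\,A^k}.$$

It is classical that such solutions oscillate when $A<e$ [9]. We need a quantitative version. Put $\alpha=\beta\cot\beta$. As $\beta$ increases from $0$ to $\pi/2$, the quantity $e^{\alpha}\sin\beta/\beta$ decreases from $e$ to $2/\pi$. Let $\beta$ be the point at which it equals $A$. Then $\zeta=\alpha+i\beta$ satisfies $e^\zeta=A\zeta$, and

$$A=e\left(1-\beta^2/2+O(\beta^4)\right). \tag{3}$$

**Proposition 2.** *The function $W$ has a first zero $T=T(A)$, and $\pi/\beta-2<T<\pi/\beta-1$. Moreover, uniformly in $A\in[1,e)$,*

$$B(A):=\int_{T-1}^TW(t)\,dt=e^{-\pi/\beta+O(1)}.$$

*Proof.* By (2) and $e^\zeta=A\zeta$, the function

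$$AW(s)e^{\zeta s}-\int_{s-1}^sW(t)e^{\zeta(t+1)}dt$$

has derivative zero for $s>0$. Its value at $0$ is $1/\zeta=Ae^{-\zeta}$. Hence

$$AW(s)-\int_0^1W(s-1+t)e^{\zeta t}dt=Ae^{-\zeta(s+1)},\qquad s\ge0. \tag{4}$$

At $s=\pi/\beta-1$ the right side is real. Since $\sin\beta t>0$ for $0<t<1$, the function $W$ cannot be positive throughout $(s-1,s)$. Thus $T$ exists and $T<\pi/\beta-1$.

At $s=T$, equation (4) becomes

$$\int_0^1W(T-1+t)e^{\zeta(T+1+t)}dt=-A.$$

If $\beta(T+2)\le\pi$, the imaginary part of the left side would be positive. Therefore $T>\pi/\beta-2$, and all the angles $\beta(T+1+t)$ lie within $\beta$ of $\pi$. Taking real parts gives

$$B\,e^{\alpha(T+1)}\cos\beta\le A\le B\,e^{\alpha(T+2)}.$$

Since $A\ge1$, the angle $\beta$ is bounded away from $\pi/2$. Also $\alpha T=\pi/\beta+O(1)$. This proves the estimate. □

### 3.2 The Rescaling

Let $w=W$ on $(-\infty,T]$ and $w=0$ afterwards. Then $w$ is the survival function of a random variable $Z$ on $[0,T]$, with positive density $w(t-1)/A$. For $u\in[0,T]$, equation (2) gives

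$$E[1+Z-u]^+=\int_{u-1}^{T-1}w+\int_{T-1}^Tw=A\,w(u)+B(A). \tag{5}$$

**Proposition 3.** *For every scoring function $h$ and every $A\in[1,e)$, there is a nondecreasing $g:\mathbb R\to[0,T]$ such that*

$$L(g\circ h)\le A\,\varepsilon(h)+B(A).$$

*It depends only on $A$ and on the distribution of $h(X^-)$.*

*Proof.* Let $w^{-1}$ be the inverse of $w:[0,T]\to[0,1]$. For $\theta\in[0,1]$ define

$$k(x,\theta)=w^{-1}\big(P(h(X^-)>x)+\theta\,P(h(X^-)=x)\big),$$

which is nondecreasing in $x$. With independent uniform variables $\theta^+,\theta^-$, set

$$U=k(h(X^+),\theta^+),\qquad V=k(h(X^-),\theta^-). \tag{6}$$

The variable $w(V)$ is a randomized $p$-value, so it is uniform and $V$ has the law of $Z$. Also $E\,w(U)=\varepsilon(h)$. By independence and (5),

$$E[1+V-U]^+=A\,\varepsilon(h)+B(A). \tag{7}$$

Take $g(x)=\int_0^1k(x,\theta)\,d\theta$ and apply Jensen's inequality. □

## 4 The Exact Range of Rescaled bAUC

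### 4.1 A Least Favorable Problem

The worst case arises when the positive class is the mirror image of $Z$.

**Proposition 4.** *Let $X^-=Z$ and $X^+=T-Z'$, where $Z'$ is an independent copy of $Z$, and put $\varepsilon_A=P(X^->X^+)$. The identity score maximizes both AUC and bAUC among all scoring functions, and*

$$\min_h b(h)=A\varepsilon_A+B(A).$$

*As $A$ ranges over $[1,e)$, the error $\varepsilon_A$ takes every value in $(0,1/2]$.*

*Proof.* The likelihood ratio $w(T-t-1)/w(t-1)$ is nondecreasing on $[0,T]$. By the Neyman–Pearson lemma, the identity score maximizes AUC.

Consider the event $S=\{X^->X^+-1\}$. For $t\in[0,T]$,

$$P(X^-\in dt,\ S)=\frac{w(t-1)}{A}\,w(T-t-1)\,dt=P(X^+\in dt,\ S).$$

The two marginals on $S$ agree. Hence every bounded $h$ satisfies

$$L(h)\ge E\big[(1+h(X^-)-h(X^+))I_S\big]=P(S), \tag{8}$$

with equality for the identity score. By (5), the hinge risk of that score is $A\varepsilon_A+B(A)$. Proposition 1 now gives the stated minimum.

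The zero $T$ is simple and $W$ is jointly continuous in $(A,t)$. So $T$ is continuous in $A$, and so is

$$\varepsilon_A=\frac1A\int_0^Tw(t-1)\,w(T-t)\,dt. \tag{9}$$

At $A=1$ both classes are uniform on $[0,1]$, so $\varepsilon_1=1/2$. As $A\to e$, Proposition 2 gives $T\to\infty$. Since $w'\le-w/e$ on $(0,T)$, we get $\varepsilon_A\le2w(T/2)\le2e^{-T/(2e)}\to0$. □

### 4.2 The Main Result

**Definition 2.** *For $\varepsilon\ge0$, let*

$$\Phi(\varepsilon)=\inf_{1\le A<e}\{A\varepsilon+B(A)\}.$$

**Proposition 5.** *Let $0<\varepsilon\le1/2$. Over all classification problems and all scoring functions with $\varepsilon(h)=\varepsilon$, the set of values of $b^*(h)$ is exactly*

$$[\varepsilon,\ \Phi(\varepsilon)].$$

*If $A$ is chosen so that $\varepsilon_A=\varepsilon$, then $\Phi(\varepsilon)=A\varepsilon+B(A)$. Every scoring function attaining the upper endpoint has the ROC curve*

$$\{(w(t),\,1-w(T-t)):0\le t\le T\}. \tag{10}$$

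*Proof.* We proceed in three steps.

*Step 1: The bounds.* If $g$ is nondecreasing and $\xi(h)\ge0$, then $[1+\xi(g\circ h)]^+\ge1$. So $b^*(h)\ge\varepsilon$. Propositions 1 and 3 give $b^*(h)\le\Phi(\varepsilon)$. For the identity score of Proposition 4,

$$A\varepsilon+B(A)=b^*(h)\le\Phi(\varepsilon)\le A\varepsilon+B(A),$$

so the upper endpoint is attained and has the stated value.

*Step 2: All other values.* Keep $X^-=Z$ and the identity score, and choose $u$ with $w(u)=\varepsilon$. Let $X^+$ equal $T-Z'$ with probability $\lambda$ and $u$ otherwise. The error is $\varepsilon$ for every $\lambda$.

By Proposition 1, $b^*$ is an infimum of affine functions of $\lambda$. It is therefore concave and upper semicontinuous, and hence continuous on $[0,1]$. At $\lambda=1$ it equals $\Phi(\varepsilon)$. At $\lambda=0$ it equals $\varepsilon$, as $g(t)=I_{t\ge u}$ shows.

*Step 3: Uniqueness.* Suppose $b^*(h)=A\varepsilon+B(A)$, and define $U,V$ by (6). For $\psi\in C^1[0,T]$ and small $|s|$, the map $G_s(t)=t+s\psi(t)$ is increasing. Jensen's inequality, used as in Proposition 3, gives

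$$E[1+G_s(V)-G_s(U)]^+\ge b^*(h).$$

By (7), equality holds at $s=0$. Since $P(V=U-1)=0$, we may differentiate there and obtain

$$E\big[(\psi(V)-\psi(U))I_{V>U-1}\big]=0.$$

Let $F$ be the distribution function of $U$. As $\psi$ is arbitrary,

$$w(t-1)\,dF(t)=\frac{w(t-1)}{A}F(t+1)\,dt\quad\text{on }[0,T].$$

We may cancel $w(t-1)>0$. Since $F=1$ on $[T,\infty)$, the function $t\mapsto F(T-t)$ solves (2) up to time $T$. Thus $F(t)=w(T-t)$, and the ROC curve of $(U,V)$ is (10). The construction (6) only breaks ties at random, so this is also the linearly interpolated ROC curve of $h$. □

For example, $A=8/5$ gives $T=9/5$, $B=53/240$ and $\varepsilon_A=157/384$, so that $\Phi(157/384)=7/8$. At $A=1$ we get $\Phi(1/2)=1$. The next result describes the other end of the curve.

**Proposition 6.** *For every $\varepsilon>0$ we have $\Phi(\varepsilon)<e\varepsilon$. As $\varepsilon\to0$, with $\ell=\log(1/\varepsilon)$,*

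$$\Phi(\varepsilon)=e\varepsilon\left(1-\frac{\pi^2}{2\ell^2}+O\Big(\frac{\log\ell}{\ell^3}\Big)\right).$$

*Proof.* Put $x=\pi/\beta$. By (3) and Proposition 2,

$$\frac Ae=1-\frac{\pi^2}{2x^2}+O(x^{-4}),\qquad\frac{B(A)}{e\varepsilon}=e^{\ell-x+O(1)}.$$

We must minimize the sum of these two terms. The choice $x=\ell+3\log\ell$ gives the upper estimate. For a suitable constant $K$, the second term exceeds $1$ whenever $x\le\ell-K$. For $x>\ell-K$, the first term is at least $1-\pi^2/(2\ell^2)-O(\ell^{-3})$. This gives the lower estimate.

In particular, $\Phi(\varepsilon)/\varepsilon<e$ for small $\varepsilon$. This ratio is nonincreasing by Definition 2, so the inequality holds for all $\varepsilon>0$. □

The correction has the same form as the one found by Brunet and Derrida [3] for traveling fronts with a cutoff.

#### 4.2.1 Remarks on the Assumptions

No other convex pairwise upper bound on the ranking error improves on $\Phi$. Indeed, a convex function above $I_{x\ge0}$ lies above $[1+ax]^+$ for some $a\ge0$, so the lower bound of Proposition 4 applies to it.

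Independence is essential. Suppose the positive score is uniform on $\{1,\dots,n\}$ and the negative score is its cyclic predecessor. The probability of a ranking error is $1/n$. Yet $E\xi=0$ on every scale, so the buffered error is always $1$.

### 4.3 Maximal bAUC and Maximal AUC

We can now say exactly what the optimal value of bAUC maximization reveals about the optimal AUC, when all scoring functions are allowed.

**Proposition 7.** *Let $0<\varepsilon\le1/2$. Over all classification problems with $\inf_h\varepsilon(h)=\varepsilon$, the set of values of $\inf_hb(h)$ is exactly $[2\varepsilon,\Phi(\varepsilon)]$.*

*Proof.* The lower bound is the standard reduction to classification of pairs (see [5]). Let $p,q$ be the class densities with respect to a common measure. The score $p/(p+q)$ maximizes AUC, and

$$2\varepsilon=\iint\min\{p(x)q(y),\,p(y)q(x)\}.$$

Symmetrizing the integral for $L(h)$ and using $[1+d]^++[1-d]^+\ge2$ gives $L(h)\ge2\varepsilon$. The upper bound is Proposition 5 applied to $p/(p+q)$, and Proposition 4 attains it.

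For the lower endpoint, take $X^-=Z$ and give $X^+$ the law of $Z$ conditioned on $Z\ge u$, where $w(u)=2\varepsilon$. The optimal error is $\varepsilon$, and $h(t)=I_{t\ge u}$ has $L(h)=2\varepsilon$. Now mix this positive class with that of Proposition 4, with $\varepsilon_A=\varepsilon$. The likelihood ratio stays nondecreasing, so the optimal error stays $\varepsilon$. The continuity argument of Step 2 above gives every intermediate value. □

## 5 Calibrated Probabilities: Utilizing a Fixed Scale

The rescaling of Proposition 3 depends on the distribution of negative scores. In practice the scale is usually fixed beforehand. For instance, [12] motivates bAUC with calibrated probabilities and evaluates logistic regression on the log odds scale. We now determine which fixed scale has the best guarantee.

### 5.1 Calibrated Scores

A score $h$ with values in $(0,1)$ is *calibrated* if the conditional probability of the positive class given $h$ equals $h$. We take equal class priors. Let $U$ and $V$ be the values of $\frac12\log\frac h{1-h}$ at $X^+$ and $X^-$. Calibration means that their laws are $e^t\nu(dt)$ and $e^{-t}\nu(dt)$ for a single measure $\nu$. Consequently,

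$$\varepsilon(h)=\mathcal E(\nu):=\tfrac12\iint e^{-|u-v|}\,\nu(du)\nu(dv).$$

We use an identity from ideal observer theory [1]:

$$\int P(V>t)^2e^{2t}dt=\int P(U<t)^2e^{-2t}dt=\varepsilon(h). \tag{11}$$

To check it, let $V'$ be an independent copy of $V$. The first integral equals $\frac12Ee^{2\min\{V,V'\}}=\mathcal E(\nu)$, and the second is symmetric. By Cauchy–Schwarz, for every real $c$,

$$E[V-U+c]^+=\int P(V>t)\,P(U<t+c)\,dt\le e^c\,\varepsilon(h). \tag{12}$$

### 5.2 The Logit Is the Only Optimal Link

**Definition 3.** *For a nondecreasing link $g:(0,1)\to\mathbb R$, let $C(g)$ be the supremum of $b(g\circ h)/\varepsilon(h)$ over all classification problems and calibrated scores $h$. Write $G(t)=g\big(1/(1+e^{-2t})\big)$.*

Inequality (12) with $c=1$ shows that the logit has $C(g)\le e$. The substance of the next proposition is the converse: every non-affine change to the logit, however small or localized, worsens the guarantee.

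**Proposition 8.** *Let $g$ be a nondecreasing link.*

*(a) We always have $C(g)\ge e$.*

*(b) We have $C(g)<\infty$ if and only if there are $D,m,M>0$ such that $m\le G(t+D)-G(t)\le M$ for all $t$.*

*(c) We have $C(g)=e$ if and only if $g(\eta)=c_0+c_1\log\frac\eta{1-\eta}$ with $c_1>0$.*

*Proof.* See Appendix A. □

Any other fixed class prior only translates $G$, so the proposition holds for every prior. By (b), the identity, probit and complementary log-log links all have $C(g)=\infty$.

### 5.3 The Probability Scale

For untransformed probabilities we can determine the order of the worst case.

**Proposition 9.** *As $\varepsilon\to0$, the supremum of $b(h)$ over calibrated scores with $\varepsilon(h)\le\varepsilon$ is of exact order $\varepsilon^{2/3}$.*

*Proof.* Fix $0<\gamma\le1/4$ and consider the loss $[1+\xi(h)/\gamma]^+$. On the event $U-V<\log2$ it is at most $1+1/\gamma$. By (12) with $c=1+\log 2$, this event has probability at most $2e\varepsilon$.

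Outside this event the odds ratio is at least $4$. So either $h(X^+)\ge2h(X^-)$ or $1-h(X^-)\ge2(1-h(X^+))$. The loss is then at most $1$, and it vanishes unless $h(X^+)<2\gamma$ or $1-h(X^-)<2\gamma$. By (11), $P(U<t)^2\le2\varepsilon e^{2t}$ and $P(V>t)^2\le2\varepsilon e^{-2t}$. Each of the last two events therefore has probability at most $\sqrt{8\varepsilon\gamma}$. Thus

$$b(h)\le2e\varepsilon(1+1/\gamma)+2\sqrt{8\varepsilon\gamma},$$

and $\gamma=\varepsilon^{1/3}$ gives the upper bound.

For the lower bound, put $\delta=\varepsilon/5$. Let $\nu$ have atoms of mass $\sqrt\delta$ at $0$, $1$ and $\frac16\log\delta$. Add atoms of mass $O(e^{-R})$ at $\pm R$ so that both class laws have total mass one. For large $R$ we have $\mathcal E(\nu)\le5\delta$.

The pair $(U,V)=(0,1)$ has probability $\delta/e$ and gives $\xi(h)>1/3$. For small $\delta$, the pair $(\frac16\log\delta,-R)$ has probability at least $\delta^{2/3}/2$ and gives $\xi(h)\ge-\delta^{1/3}$. Hence, for all $a\ge0$,

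$$L(ah)\ge\frac{a\delta}{3e}+\frac{\delta^{2/3}}2\big[1-a\delta^{1/3}\big]^+\ge\frac{\delta^{2/3}}{3e}.\qquad\square$$

## 6 Conclusion

A classifier with high AUC can have zero bAUC, but only because of its scale. After optimal rescaling, a ranking error probability of $\varepsilon$ leads to a buffered error of at most $\Phi(\varepsilon)<e\varepsilon$. This bound is attained at every level, by a unique ROC curve. The same function gives the exact relation between the maximal values of the two metrics.

For calibrated classifiers, our results support computing bAUC from log odds, which is the only fixed scale with the optimal constant. We have not determined the exact worst case of the logit at a fixed $\varepsilon$. By Proposition 4 and (12), it lies between $\Phi(\varepsilon)$ and $e\varepsilon$, whose ratio tends to one as $\varepsilon\to0$.

## Appendix A: Proof of Proposition 8

For a nonzero finite measure $\nu$ with compact support, let

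$$H_G(\nu)=\iint[1+G(v)-G(u)]^+e^{u-v}\,\nu(du)\nu(dv).$$

We first show that

$$\inf_{a\ge0}H_{aG}(\nu)\le C(g)\,\mathcal E(\nu). \tag{13}$$

Both sides are homogeneous of degree two in $\nu$, so we may assume $\int e^{\pm t}d\nu<1$. For large $R$, adding suitable positive atoms of mass $O(e^{-R})$ at $\pm R$ makes both integrals equal to one. The resulting measure describes a calibrated score. The atoms do not decrease $H_{aG}$, and they change $\mathcal E$ by $O(e^{-R})$. Letting $R\to\infty$ proves (13).

**Part (a).** In the problem of Proposition 4, the posterior probability is calibrated and has error $\varepsilon_A$. Every function of it has buffered error at least $A\varepsilon_A$. Let $A\to e$.

**Part (b).** Suppose the stated bounds hold. Then, for some constant $K$ and all $u,v$,

$$[1+(G(v)-G(u))/m]^+\le K[v-u+D+1]^+.$$

Indeed, the left side vanishes when $v-u\le-D$, and otherwise it is at most $1+(M/m)(1+[v-u]^+/D)$. By (12), $C(g)\le Ke^{D+1}$.

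Conversely, suppose $C=C(g)<\infty$. Set $e^D=18C$ and $d(t)=G(t+D)-G(t)$. Apply (13) to unit atoms at $s,s+D,t,t+D$, for which $\mathcal E\le8$. Some $a\ge0$ then satisfies

$$e^D[1-a\,d(s)]^++e^{-D}a\,d(t)\le9C.$$

So $a\,d(s)\ge1/2$ and $a\,d(t)\le162C^2$. Thus $d(s)>0$ and $d(t)\le324C^2d(s)$ for all $s,t$, which gives $m$ and $M$.

**Part (c).** Sufficiency follows from (a) and (12). Suppose now that $C(g)=e$. By (b), $G$ is nonconstant and has at most linear growth. We apply (13) to perturbations of the problem of Proposition 4 and let $A\to e$. Throughout, $A$ is close enough to $e$ that $T>2$.

*Step 1: The shape of $w$.* Let $r=-w'/w$ on $(0,T)$, and $r=0$ on $(-\infty,0]$. By (2),

$$r(t)=\frac1A\exp\int_{t-1}^tr,\qquad0<t<T. \tag{14}$$

On $(0,1]$ we have $r(t)=1/(A-t)$, which is strictly increasing. For $t>1$ we have $r'(t)=r(t)(r(t)-r(t-1))$. This is positive just after $1$. It has no first zero, because $r$ would be strictly increasing up to that point. Hence $r$ is increasing, $w$ is log-concave, and $r\ge1/e$ on $(0,T)$.

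For $0\le t\le T-\frac12$,

$$Aw(t)\ge A\big(w(t)-w(t+\tfrac12)\big)=\int_{t-1}^{t-1/2}w\ge\tfrac12w(t-\tfrac12).$$

It follows that

$$w(t-\tfrac12)\le2e\,w(t)\quad\text{and}\quad r(t)\le4e^2\qquad\text{for all }t\le T-\tfrac12. \tag{15}$$

By (14) and monotonicity, $r(t+1)-r(t)\ge e^{r(t)-1}-r(t)$ for $0<t<T-1$. For fixed $\delta>0$, the right side is bounded away from zero when $|r(t)-1|\ge\delta$. The sets $\{r\le1-\delta\}$ and $\{r\ge1+\delta\}$ are an initial and a final interval of $(0,T)$. By (15), their lengths are therefore bounded independently of $A$. Since $T\to\infty$, we conclude that $r(T/2+t)\to1$ locally uniformly in $t$.

*Step 2: Centering.* On $[-T/2,T/2]$ define

$$q(t)=\frac{w(T/2+t-1)}{A\,w(T/2)},\qquad p(t)=q(-t),\qquad\tau(t)=\tfrac12\log\frac{p(t)}{q(t)},$$

and set $p=q=0$ elsewhere. Thus $p$ and $q$ are the centered class densities of Proposition 4, divided by $w(T/2)$. Since $T>2$, the function $\tau$ is strictly increasing.

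By Step 1, $q(t)\to e^{-t}$, $p(t)\to e^t$ and $\tau(t)\to t$ locally uniformly. Step 1 also gives, with $K$ independent of $A$,

$$|\tau(t)|\le4e^2|t|,\qquad q(t)=p(-t)\le Ke^{-t/e}\ \text{ for }t\ge0. \tag{16}$$

Write $d\mu=p(u)q(v)\,du\,dv$ and $E_A=\mu\{v>u\}=\varepsilon_A/w(T/2)^2$. By log-concavity, the integrand in (9) is at most $w((T-1)/2)^2$. So (15) gives $E_A\le4e^2T$. Since $e-A=O(T^{-2})$ by (3) and Proposition 2,

$$(e-A)E_A\to0. \tag{17}$$

*Step 3: Perturbation.* Fix a continuous $\sigma$ with compact support and $|\sigma|\le1$. For $0<|s|\le1/2$, let $\nu$ be the image under $\tau$ of $\sqrt{p(t)q(t)}\,(1+s\sigma(t))\,dt$. Put

$$\rho(u,v)=(1+s\sigma(u))(1+s\sigma(v))-1.$$

Then $|\rho|\le3|s|$ and $1+\rho\ge1/4$. By (13), we can choose $a\ge0$ with $H_{aG}(\nu)\le e\,\mathcal E(\nu)+1/T$. With $F=aG\circ\tau$, this reads

$$\int[1+F(v)-F(u)]^+(1+\rho)\,d\mu\le e\int_{v>u}(1+\rho)\,d\mu+\frac1T.$$

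Define the nonnegative function

$$\Delta_F(u,v)=[1+F(v)-F(u)]^+-(1+F(v)-F(u))I_{v>u-1}.$$

The equality in (8) gives $\int_{v>u-1}(1+F(v)-F(u))\,d\mu=(A\varepsilon_A+B)/w(T/2)^2\ge AE_A$. Together with (17), this yields

$$\frac14\int\Delta_F\,d\mu+\int_{v>u-1}(1+F(v)-F(u))\rho\,d\mu\le e\int_{v>u}\rho\,d\mu+o(1), \tag{18}$$

where $o(1)\to0$ as $A\to e$, uniformly in $s$.

We next bound $a$. The function $\rho$ vanishes unless $u$ or $v$ lies in the support of $\sigma$. By (16) and the linear growth of $G$, both integrals involving $\rho$ are $O(|s|(1+a))$, uniformly in $A$.

Since $G$ is nondecreasing and nonconstant, there is a fixed rectangle inside $\{u-1<v<u\}$ on which $G(\tau(u))-G(\tau(v))\ge c>0$ for $A$ near $e$. On this rectangle $\Delta_F\ge ca-1$. So the first term of (18) is at least $c'a-K'$, for constants $c',K'>0$. For small $|s|$, it follows that $a$ is bounded independently of $s$ and $A$.

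Let $A\to e$ along a sequence on which $a$ converges, say to $a_s$. We have $G\circ\tau\to G$ at every continuity point of $G$. Apply Fatou's lemma to the first term of (18), and dominated convergence, justified by (16), to the others. With $d\mu_0=e^{u-v}du\,dv$, we obtain

$$\frac14\int\Delta_{a_sG}\,d\mu_0+\int_{v>u-1}\big(1+a_sG(v)-a_sG(u)\big)\rho\,d\mu_0\le e\int_{v>u}\rho\,d\mu_0. \tag{19}$$

*Step 4: Periodicity.* By (19), $\int\Delta_{a_sG}\,d\mu_0=O(|s|)$. Let $a_0$ be any limit point of $a_s$ as $s\to0$. Fatou's lemma gives $\Delta_{a_0G}=0$ almost everywhere. This means that, almost everywhere, $a_0(G(u)-G(v))$ is at most $1$ when $u-v<1$ and at least $1$ when $u-v>1$. Hence

$$a_0\big(G(t+1)-G(t)\big)=1$$

whenever $G$ is continuous at $t$ and $t+1$. In particular, $a_0$ is positive and determined by $G$, so $a_s\to a_0$. Moreover, $a_0G(t)=t+\psi(t)$ almost everywhere, with $\psi$ bounded and $1$-periodic.

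*Step 5: The periodic part is constant.* Drop the first term of (19), divide by $s$, and let $s\to0$ from each side. The two resulting inequalities give

$$\int_{v>u-1}\big(1+v-u+\psi(v)-\psi(u)\big)(\sigma(u)+\sigma(v))\,d\mu_0=2e\int\sigma.$$

Since $\int_{-1}^\infty(1+x)e^{-x}dx=e$, the term $1+v-u$ accounts for the entire right side. As $\sigma$ was arbitrary,

$$\int_{-1}^\infty\big(\psi(t+x)-\psi(t-x)\big)e^{-x}dx=0\quad\text{for almost every }t.$$

The $n$th Fourier coefficient of the left side is

$$e\,\hat\psi(n)\left(\frac1{1-2\pi in}-\frac1{1+2\pi in}\right).$$

So $\hat\psi(n)=0$ for $n\ne0$. Thus $G$ agrees almost everywhere with an affine function of slope $1/a_0>0$. Being monotone, it agrees with that function everywhere. □
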